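\documentclass[11pt]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbf{p}}

\begin{document}
\title{A Sharp Young Inequality for Log-Supermodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Young's convolution inequality bounds the density of a sum of independent random vectors. We show that it and its reverse form hold, with the same sharp constants, when the joint density is log-supermodular and is measured in a mixed Lebesgue norm. For real summands every order of integration is allowed. For summands of dimension at least two, the inequality holds exactly when the exponents are ordered. As a consequence we strengthen the conditional entropy power inequality of Madiman, Melbourne and Roberto, and obtain the Hao--Jog inequality for log-supermodular vectors with finite entropy and variance. We also show that a rank-one geometric Brascamp--Lieb inequality with ordered exponents extends in this way if and only if its vectors have pairwise non-positive inner products. Finally, we give an entropy inequality that holds for log-supermodular Gaussians but fails, with any constant, for general log-supermodular densities.
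\end{abstract}

\maketitle

\section{Introduction}

A random vector $X$ in $\R^d$ with density $f$ has entropy $h(X)=-\int f\log f$ and entropy power $N(X)=e^{2h(X)/d}$. For independent $X_1,\dots,X_n$, the entropy power inequality (EPI) of Shannon and Stam \cite{Sha,Sta} gives $N(\sum X_i)\ge\sum N(X_i)$.

The EPI is a limiting case of the sharp Young inequality \cite{Lieb78,DCT}. Let $n\ge2$, and consider exponents with
\begin{equation}\label{eq:exp}
\sum_{i=1}^n\Big(1-\frac1{p_i}\Big)=1-\frac1r .
\end{equation}
Throughout, either all $p_i\in(1,\infty)$ and $r\in(1,\infty]$, or all the exponents lie in $(0,1)$. Set
\[
A=\frac{C_{p_1}\cdots C_{p_n}}{C_r},\qquad C_p^2=p^{1/p}\,|1-1/p|^{1-1/p},\qquad C_\infty=1 .
\]
Beckner \cite{Bec} and Brascamp and Lieb \cite{BL} proved that $\|f_1*\dots*f_n\|_r\le A^d\prod\|f_i\|_{p_i}$ when $r>1$. For $r<1$ and $f_i\geq0$ the inequality is reversed \cite{BL}. In both cases the Gaussians $f_i(x)=e^{-|x|^2/|1-1/p_i|}$ give equality.

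Versions of the EPI for dependent summands were studied by Takano \cite{Tak}, Johnson \cite{Joh} and Rioul \cite{Rio11}, under conditions imposed along the heat flow. Hao and Jog \cite{HJ} proved that $h(\sum X_i/\sqrt n)\ge h(X_1,\dots,X_n)/n$ for laws invariant under sign changes of the coordinates (see also \cite{MNT}). Recently Madiman, Melbourne and Roberto \cite{MMR} showed that
\begin{equation}\label{eq:MMR}
N(X_1+\dots+X_n)\ge\sum_{i=1}^n N(X_i\mid X_j,\ j\ne i)
\end{equation}
when the joint density $F$ is \emph{log-supermodular}, that is, $F(x)F(y)\le F(x\wedge y)F(x\vee y)$ for all $x,y$. Here $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

We ask whether there is a Young inequality behind \eqref{eq:MMR}. For $F\ge0$ on $(\R^d)^n$, the role of the convolution is played by
\[
\Sigma F(s)=\int F(x_1,\dots,x_{n-1},s-x_1-\dots-x_{n-1})\,dx_1\cdots dx_{n-1}.
\]
The role of $\prod\|f_i\|_{p_i}$ is played by the mixed norm
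\[
\|F\|_\p=\big\|\cdots\|F\|_{L^{p_n}(dx_n)}\cdots\big\|_{L^{p_1}(dx_1)} .
\]
There is no Young inequality for arbitrary $F$, since $F$ may concentrate near $\{\sum x_i=0\}$. We call the exponents \emph{ordered} if $|1-1/p_1|\le\dots\le|1-1/p_n|$. This can always be arranged by relabelling the summands.

\begin{thm}\label{thm:young}
Assume \eqref{eq:exp}, and suppose that $d=1$ or that the exponents are ordered. Then every integrable log-supermodular $F\colon(\R^d)^n\to[0,\infty)$ satisfies
\begin{equation}\label{eq:young}
\|\Sigma F\|_r\le A^d\|F\|_\p\quad(r>1),\qquad\quad
\|\Sigma F\|_r\ge A^d\|F\|_\p\quad(r<1),
\end{equation}
and the constant $A^d$ is optimal. If $d\ge2$ and the exponents are not ordered, then \eqref{eq:young} fails with any constant in $(0,\infty)$ in place of $A^d$.
\end{thm}

For $d=1$ every non-negative product function is log-supermodular, so the classical inequalities are included. When all $p_i$ equal $p$, the mixed norm is the ordinary $L^p$ norm of $F$. Letting $r\to1$ gives the following, where $X_1^{i-1}=(X_1,\dots,X_{i-1})$.

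\begin{coro}\label{cor:epi}
Let $X=(X_1,\dots,X_n)\in(\R^d)^n$ have a log-supermodular density, finite entropy and finite second moments. Let $\theta_i>0$ sum to $1$, with $\theta_1\le\dots\le\theta_n$ if $d\ge2$. Then
\begin{equation}\label{eq:chain}
h\Big(\sum_i X_i\Big)\ge\sum_i\theta_i\,h(X_i\mid X_1^{i-1})-\frac d2\sum_i\theta_i\log\theta_i .
\end{equation}
In particular $h(\sum X_i/\sqrt n)\ge h(X)/n$ for every $d$, and $N(\sum X_i)\ge\sum N(X_i\mid X_1^{i-1})$ for $d=1$.
\end{coro}

Inequality \eqref{eq:chain} implies \eqref{eq:MMR} in every dimension, as we explain in Section \ref{sec:final}.

Young's inequality belongs to the Brascamp--Lieb family, so one may ask which other members extend. Let $u_1,\dots,u_m\in\R^k$ be unit vectors and let $c_1\ge\dots\ge c_m>0$ satisfy $\sum c_iu_iu_i^T=\mathrm{Id}$. Put $p_i=1/c_i$. Ball's geometric form of the Brascamp--Lieb inequality \cite{Ball} says that
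\begin{equation}\label{eq:BL}
\int_{\R^k}F(\langle x,u_1\rangle,\dots,\langle x,u_m\rangle)\,dx\le\|F\|_\p
\end{equation}
whenever $F(y)=\prod f_i(y_i)$ with $f_i\ge0$.

\begin{thm}\label{thm:BL}
With the data above, \eqref{eq:BL} holds for all continuous log-supermodular $F$ on $\R^m$ if and only if $\langle u_i,u_j\rangle\le0$ for all $i\ne j$.
\end{thm}

The proof shows that these data are direct sums of Young data and trivial ones.

One might expect Corollary \ref{cor:epi} to follow from a general principle of Gaussian optimality. Entropic Brascamp--Lieb inequalities need only be tested on Gaussians, both in the class of all densities \cite{Lieb90,CC} and in the class of product densities \cite{AJN}. The log-supermodular class lies between these two, and there the principle is false.

\begin{thm}\label{thm:nogauss}
Let $u_1=(1,1,1)$, $u_2=(2,3,4)$, $u_3=(1,2,3)$, and let $\pi_j$ be the orthogonal projection of $\R^3$ onto $u_j^\perp$. The functional
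\[
\Delta(X)=2h(X)-h(\pi_1X)-h(\pi_2X)-h(\pi_3X)
\]
is bounded above on Gaussian vectors with log-supermodular density. It is unbounded above on vectors with bounded, compactly supported, log-supermodular density.
\end{thm}

The paper is organized as follows. Section \ref{sec:not} collects notation and an approximation argument. Theorem \ref{thm:young} is proved for real summands in Section \ref{sec:real} and for vectors in Section \ref{sec:vec}. Section \ref{sec:lim} treats the limits $r\to1$ and $r\to0$. Theorems \ref{thm:BL} and \ref{thm:nogauss} are proved in Section \ref{sec:BL}, and Section \ref{sec:final} compares the results with earlier work.

\section{Notation and definitions}\label{sec:not}

All functions are Borel, and log-supermodular functions are non-negative and may vanish. We write $x_i=(x_{i,1},\dots,x_{i,d})$ and $x_1^i=(x_1,\dots,x_i)$. For exponents satisfying \eqref{eq:exp} we put
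\[
c=\frac1r,\qquad t=1-c,\qquad c_i=\frac1{p_i}=1-t\theta_i .
\]
Then $\theta_i>0$ and $\sum\theta_i=1$. We have $t>0$ exactly when $r>1$, and the exponents are ordered exactly when $\theta_1\le\dots\le\theta_n$. In this notation
\begin{equation}\label{eq:A}
A^2=c^{\,c}\prod_{i=1}^n c_i^{-c_i}\theta_i^{t\theta_i}.
\end{equation}

Log-supermodularity is preserved by products, positive powers, fixing variables, and non-decreasing changes of the individual coordinates. If $\chi$ is log-concave on $\R$, then $(a,b)\mapsto\chi(a-b)$ is log-supermodular. We also use the theorem of Karlin and Rinott \cite[Section 3]{KR} that integrating out some variables preserves log-supermodularity, provided the integrals are finite. In particular, an integrable log-supermodular function remains so after convolution with the Gaussian density $g_\varepsilon$ of covariance $\varepsilon\,\mathrm{Id}$ (see also \cite{MMR2}).

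Minkowski's integral inequality states that for $G\geq 0$ and $0<p\le q<\infty$,
\begin{equation}\label{eq:mink}
\big\|\|G\|_{L^p(da)}\big\|_{L^q(db)}\le\big\|\|G\|_{L^q(db)}\big\|_{L^p(da)} .
\end{equation}
Thus moving the larger exponent inwards can only increase an iterated norm.

We call a log-supermodular function \emph{regular} if it is smooth and strictly positive on a compact box with sides parallel to the axes, and vanishes outside that box. Taking the $L^p$ norm of a regular function in some of its variables, with $0<p<\infty$, gives a regular function of the others. If $F$ is regular, then $\Sigma F$ is continuous, by dominated convergence.

\begin{prop}\label{prop:approx}
If \eqref{eq:young} holds for regular functions, then it holds for all integrable log-supermodular functions.
\end{prop}

\begin{proof}
We may assume $\int F>0$. Take a box $Q$ with $\int_QF>0$ and set
\begin{equation}\label{eq:smooth}
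F_\varepsilon=1_Q\cdot\big((F1_Q)*g_\varepsilon\big).
\end{equation}
These functions are regular. As $\varepsilon\to0$ we have $F_\varepsilon\to F1_Q$ and $\Sigma F_\varepsilon\to\Sigma(F1_Q)$ in $L^1$, and almost everywhere along a subsequence.

If $r>1$, then $\|\cdot\|_\p$ is a translation invariant norm, so $\|F_\varepsilon\|_\p\le\|F\|_\p$. Fatou's lemma gives $\|\Sigma(F1_Q)\|_r\le A^d\|F\|_\p$.

If $r<1$, then $\|\Sigma F_\varepsilon\|_r\to\|\Sigma(F1_Q)\|_r$, because these functions converge in $L^1$ and vanish outside a fixed bounded set. Fatou's lemma in each variable gives $\|F1_Q\|_\p\le\liminf\|F_\varepsilon\|_\p$. Hence $\|\Sigma F\|_r\ge A^d\|F1_Q\|_\p$.

In both cases we conclude by letting $Q$ increase to the whole space.
\end{proof}

\section{Young's inequality for real summands via the Knothe map}\label{sec:real}

In this section $d=1$. We build on Barthe's transport proof of Young's inequality \cite{Bar} and on Rioul's version of it by Gaussian transport and rotation \cite{Rio18}. Those proofs transport each factor $f_i^{p_i}$ separately. We use instead one triangular (Knothe) map associated with the mixed norm.

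Let $F$ be regular on a box $Q$, with $\|F\|_\p=1$. Define $M_n=F$ and
\begin{equation}\label{eq:M}
M_{i-1}(x_1^{i-1})=\|M_i(x_1^{i-1},\cdot)\|_{p_i},\qquad
f_i(x_1^i)=\bigg(\frac{M_i(x_1^i)}{M_{i-1}(x_1^{i-1})}\bigg)^{p_i}.
\end{equation}
Each $f_i$ is a probability density in $x_i$, and $F=\prod f_i^{c_i}$ on $Q$. Let $\varphi(z)=e^{-\pi z^2}$, and define $T_i(x_1^i)$ by
\[
\int_{-\infty}^{T_i(x_1^i)}\varphi=\int_{-\infty}^{x_i}f_i(x_1^{i-1},a)\,da .
\]
Then $T=(T_1,\dots,T_n)$ is a triangular diffeomorphism from the interior $Q^\circ$ onto $\R^n$. Write $R=T^{-1}$ and $\rho_i=\partial_iR_i>0$, so that
\begin{equation}\label{eq:jac}
f_i(R(z))\,\rho_i(z)=\varphi(z_i),\qquad\det DR=\prod_i\rho_i .
\end{equation}

The next statement adapts a classical property of positively dependent laws (see, e.g., \cite{MS}). It is the only use of log-supermodularity in this section.

\begin{prop}\label{prop:mono}
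For all $i,j$ we have $\partial_jR_i\ge0$.
\end{prop}

\begin{proof}
Let $x\le x'$ be two values of $x_1^{i-1}$. Since $M_i$ is log-supermodular,
\[
f_i(x',a)f_i(x,b)\le f_i(x,a)f_i(x',b)\qquad\text{for }a\le b .
\]
Integrate over $a\le y<b$. If $G$ and $G'$ are the values at $y$ of the distribution functions of $f_i(x,\cdot)$ and $f_i(x',\cdot)$, we get $G'(1-G)\le G(1-G')$, that is, $G'\le G$. Hence $\partial_kT_i\le0$ for $k<i$. Differentiating $T_i(R(z))=z_i$ gives
\[
\partial_iT_i\;\partial_jR_i=\delta_{ij}-\sum_{k<i}\partial_kT_i\;\partial_jR_k ,
\]
and the claim follows by induction on $i$.
\end{proof}

\begin{prop}\label{prop:real}
If $d=1$ and $r<\infty$, then \eqref{eq:young} holds for every regular $F$.
\end{prop}

\begin{proof}
Normalize $\|F\|_\p=1$. The probability density $g=(\Sigma F)^r/\|\Sigma F\|_r^r$ is continuous and positive on the open interval $I=\{\sum x_i:x\in Q^\circ\}$, and vanishes elsewhere. So $g=\varphi(U)U'$ for an increasing $C^1$ bijection $U\colon I\to\R$. Since $rt=r-1$,
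\[
\|\Sigma F\|_r=\int_I(\Sigma F)\,g^t=\int_{Q^\circ}F(x)\,g\Big(\sum_ix_i\Big)^t\,dx .
\]
Put $V(z)=U(\sum R_i(z))$ and $u(z)=U'(\sum R_i(z))$. Substituting $x=R(z)$ and using \eqref{eq:jac} and $1-c_i=t\theta_i$, we obtain
\begin{equation}\label{eq:id}
\|\Sigma F\|_r=\int_{\R^n}\prod_i\varphi(z_i)^{c_i}\,\Big[\varphi(V)\prod_i(u\rho_i)^{\theta_i}\Big]^t\,dz .
\end{equation}

Let $v_i=\sqrt{c\theta_i/c_i}$ and $\kappa=\prod(\theta_i/v_i)^{\theta_i}$. By Proposition \ref{prop:mono} and the arithmetic-geometric mean inequality,
\begin{equation}\label{eq:amgm}
\langle v,\nabla V\rangle=u\sum_{i,j}v_j\,\partial_jR_i\ \ge\ \sum_iv_i\,u\rho_i\ \ge\ \frac1\kappa\prod_i(u\rho_i)^{\theta_i}.
\end{equation}

We now integrate along lines parallel to $v$. Write $z=w+\xi v$, with $\xi\in\R$ and $w$ in the hyperplane $H=\{\sum c_iv_iw_i=0\}$. Normalize Lebesgue measure on $H$ so that $dz=dw\,d\xi$. As $\sum c_iv_i^2=c$,
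\[
\prod_i\varphi(z_i)^{c_i}=\Gamma(w)\,\varphi(\xi)^{c},\qquad\text{where }\Gamma(w)=\prod_i\varphi(w_i)^{c_i}.
\]
Integrating this identity shows that $\int_H\Gamma=(c/\prod c_i)^{1/2}$.

For each $w$, the function $\xi\mapsto V(w+\xi v)$ has positive derivative. Therefore
\[
q_w(\xi)=\varphi\big(V(w+\xi v)\big)\,\frac{d}{d\xi}V(w+\xi v)
\]
is positive and $\int q_w\le1$. If $0<t<1$, then \eqref{eq:id}, \eqref{eq:amgm} and Jensen's inequality give
\begin{align*}
\|\Sigma F\|_r&\le\kappa^t\int_H\Gamma(w)\int_\R\Big(\frac{q_w}{\varphi}\Big)^t\varphi\,d\xi\,dw\\
&\le\kappa^t\int_H\Gamma(w)\Big(\int_\R q_w\Big)^tdw\ \le\ \kappa^t\int_H\Gamma .
\end{align*}
If $t<0$, then $a\mapsto a^t$ is decreasing and convex, so all three inequalities are reversed. Finally, by \eqref{eq:A},
\[
\Big(\kappa^t\int_H\Gamma\Big)^2=\frac{c}{\prod c_i}\prod_i\Big(\frac{\theta_ic_i}{c}\Big)^{t\theta_i}=A^2 .\qedhere
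\]
\end{proof}

\section{Young's inequality for vector summands}\label{sec:vec}

Group the $nd$ real variables into layers $y_k=(x_{1,k},\dots,x_{n,k})\in\R^n$, for $k=1,\dots,d$. Let $[F]_\p$ be the result of applying the mixed norm $\|\cdot\|_\p$ of $\R^n$ first in $y_d$, then in $y_{d-1}$, and so on. For this norm no ordering of the exponents is needed.

\begin{prop}\label{prop:layer}
Let $F$ be regular. Then $\|\Sigma F\|_r\le A^d[F]_\p$ if $1<r<\infty$, and $\|\Sigma F\|_r\ge A^d[F]_\p$ if $r<1$.
\end{prop}

\begin{proof}
We use induction on $d$, starting from Proposition \ref{prop:real}. Write $\Sigma=\Sigma'\Sigma_d$, where $\Sigma_d$ acts on the layer $y_d$ and $\Sigma'$ on the other layers, and write $s=(s',s_d)$. The function
\[
G(y_1,\dots,y_{d-1})=\|F(y_1,\dots,y_{d-1},\cdot)\|_\p
\]
is regular, and $[G]_\p=[F]_\p$. For $r>1$, \eqref{eq:mink} and Proposition \ref{prop:real} give
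\[
\|\Sigma F(s',\cdot)\|_{L^r(ds_d)}\le\Sigma'\big(\|\Sigma_dF\|_{L^r(ds_d)}\big)(s')\le A\,\Sigma'G(s').
\]
For $r<1$ both inequalities are reversed. Take the $L^r$ norm in $s'$ and apply the induction hypothesis to $G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:young}]
Let $F$ be regular. If $d=1$, then $[F]_\p=\|F\|_\p$. In general, both are iterated norms in the $nd$ real variables, with the exponent $p_i$ attached to $x_{i,k}$. One passes from $[F]_\p$ to $\|F\|_\p$ by adjacent interchanges, each moving some $x_{j,l}$ inside some $x_{i,k}$ with $i<j$.

For ordered exponents and $i<j$, we have $p_i\le p_j$ if $r>1$ and $p_i\ge p_j$ if $r<1$. By \eqref{eq:mink}, $[F]_\p\le\|F\|_\p$ in the first case and $[F]_\p\ge\|F\|_\p$ in the second. So Proposition \ref{prop:layer} gives \eqref{eq:young} for regular $F$ and $r<\infty$. Letting $t\uparrow1$ with $\theta$ fixed gives the case $r=\infty$, and Proposition \ref{prop:approx} removes the regularity assumption. The product of the classical Gaussian extremizers is log-supermodular, so $A^d$ is optimal.

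Now let $d=2$, and suppose that $\theta_i>\theta_j$ for some $i<j$. Split the $2n$ real variables into the $n$ pairs
\[
(x_{i,1},x_{j,2}),\qquad(x_{i,2},x_{j,1}),\qquad(x_{l,1},x_{l,2})\quad(l\ne i,j).
\]
With $\chi=1_{[-1,1]}$ and $0<\delta<1$, consider the log-supermodular function
\[
F_\delta=\prod_{\text{pairs }(a,b)}\chi(a)\,\frac1\delta\,\chi\Big(\frac{b-a}{\delta}\Big).
\]
In the mixed norm, $x_j$ is integrated before $x_i$ and contributes the power $\delta^{-2t\theta_j}$. Each $x_l$ contributes $\delta^{-t\theta_l}$, and $x_i$ contributes no power of $\delta$. Thus $\|F_\delta\|_\p$ is a constant multiple of $\delta^{-t(1-\theta_i+\theta_j)}$.

On the other hand, $\Sigma F_\delta$ has integral $4^n$ and is supported in $\{|s_1|\le2n,\ |s_1-s_2|\le n\delta\}$, a set of area $8n^2\delta$. By H\"older's inequality, $\|\Sigma F_\delta\|_r$ is at least $4^n(8n^2\delta)^{-t}$ if $r>1$, and at most this quantity if $r<1$. As $\delta\to0$, the ratio $\|\Sigma F_\delta\|_r/\|F_\delta\|_\p$ therefore tends to $\infty$ if $r>1$ and to $0$ if $r<1$. For $d>2$, multiply $F_\delta$ by $\chi(a)$ for each remaining real variable $a$.
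\end{proof}

\begin{remark}
In dimension two there are dependent extremizers. Take $n=d=2$, $p_1=p_2=p$, $0\le\rho<1$, and
\[
F(x,y)=\exp\big(-|x|^2-|y|^2+2\rho(x_1y_2+x_2y_1)\big).
\]
In the variables $(x\pm y)/\sqrt2$ this is a product of two Gaussians whose quadratic forms both have determinant $1-\rho^2$. Compared with $\rho=0$, the norms $\|\Sigma F\|_r$ and $\|F\|_p$ are multiplied by $(1-\rho^2)^{-(1+1/r)/2}$ and $(1-\rho^2)^{-1/p}$. These factors agree by \eqref{eq:exp}. We do not classify all cases of equality.
\end{remark}

\section{Entropy power and Pr\'ekopa--Leindler inequalities}\label{sec:lim}

Both results of this section are limits of the reverse inequality, with $\theta$ fixed and $t<0$.

\begin{proof}[Proof of Corollary \ref{cor:epi}]
Let $F$ be the density of $X$, and let $f=\Sigma F$ be that of $S=\sum X_i$. Put $h_i=h(X_i\mid X_1^{i-1})$. These numbers are finite, since each is bounded above in terms of second moments and their sum is $h(X)$.

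For $r<1$ close to $1$, H\"older's inequality and $\E|S|^2<\infty$ give $\int f^r<\infty$. Hence $0<\|F\|_\p<\infty$ by Theorem \ref{thm:young}. With $f_i$ defined by \eqref{eq:M}, we have $F=\|F\|_\p\prod f_i^{c_i}$ almost everywhere on $\{F>0\}$. Non-negativity of relative entropy gives $\E\log f_i(X_1^i)\le-h_i$. Therefore
\[
\log\|F\|_\p\ge-h(X)+\sum_ic_ih_i=-t\sum_i\theta_ih_i .
\]
We insert this in \eqref{eq:young} and divide by $-t=(1-r)/r$. Together with $\log a\le a-1$, this yields
\[
\int f\,\frac{f^{r-1}-1}{1-r}\ \ge\ \frac{\log\int f^r}{1-r}\ \ge\ \sum_i\theta_ih_i-\frac{d\log A}{t}.
\]
As $r\uparrow1$, the left side decreases to $h(S)$ by monotone convergence. By \eqref{eq:A}, $2\log A=t\sum\theta_i\log\theta_i+O(t^2)$. This proves \eqref{eq:chain}. The two special cases follow by taking $\theta_i=1/n$, and $\theta_i$ proportional to $e^{2h_i}$.
\end{proof}

\begin{coro}
Let $\theta$ be as in Corollary \ref{cor:epi}, and let $G$ be continuous and log-supermodular on $(\R^d)^n$. Then
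\[
\int_{\R^d}\sup\Big\{G(x):\sum_i\theta_ix_i=s\Big\}\,ds\ \ge\ \|G\|_{(1/\theta_1,\dots,1/\theta_n)} .
\]
\end{coro}

\begin{proof}
Fix a box $Q$. Let $G_0(x)=1_Q(x)G(x_1/\theta_1,\dots,x_n/\theta_n)$ and $G_0^*(s)=\sup\{G_0(x):\sum x_i=s\}$. Apply Theorem \ref{thm:young} with $t=-\tau$ and $F=G_0^\tau$. Since $\Sigma F\le C(G_0^*)^\tau$, with $C$ depending only on $Q$, we get
\[
C^{1/\tau}\|G_0^*\|_{\tau r}\ge A^{d/\tau}\|G_0\|_{\tau\p}.
\]
As $\tau\to\infty$ we have $\tau r\to1$, $\tau p_i\to1/\theta_i$ and, by \eqref{eq:A}, $A^{1/\tau}\to\prod\theta_i^{-\theta_i}$. The norms converge because $G_0$ is bounded and compactly supported. Let $Q$ increase to the whole space. The change of variables $x_i\mapsto\theta_ix_i$ then absorbs the factor $\prod\theta_i^{-d\theta_i}$.
\end{proof}

\section{Brascamp--Lieb inequalities for log-supermodular functions}\label{sec:BL}

\begin{proof}[Proof of Theorem \ref{thm:BL}]
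Assume \eqref{eq:BL} for continuous log-supermodular functions, and fix $i\ne j$. For small $\varepsilon\ge0$ take
\[
F(y)=\exp\Big(-\pi\sum_lc_ly_l^2+\varepsilon y_iy_j\Big).
\]
The left side of \eqref{eq:BL} is $1+\frac{\varepsilon}{2\pi}\langle u_i,u_j\rangle+O(\varepsilon^2)$. The right side is a smooth function of $\varepsilon$ near $0$, and it is even, as one sees by reflecting $y_i$. So it equals $1+O(\varepsilon^2)$, and $\langle u_i,u_j\rangle\le0$.

Conversely, suppose that all these inner products are non-positive. The map $x\mapsto(\sqrt{c_i}\langle x,u_i\rangle)_i$ is an isometry of $\R^k$ onto a subspace $H\subset\R^m$. The orthogonal projection onto $H^\perp$ has entries $\delta_{ij}-\sqrt{c_ic_j}\langle u_i,u_j\rangle\ge0$. Split it into irreducible diagonal blocks $B$.

Each block is a projection, and its largest eigenvalue is simple by the Perron--Frobenius theorem. So it is either the $1\times1$ zero matrix, or $aa^T$ for a unit vector $a$ with positive entries. Accordingly $H=\bigoplus H_B$. In the first case $H_B=\R$ and $c_i=1$. In the second, $H_B=a^\perp$ and $\sum_{i\in B}(1-c_i)=1$, which forces $|B|\geq2$.

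The left side of \eqref{eq:BL} is obtained by applying, block by block, the functionals
\[
L_B(G)=\int_{H_B}G\big((y_i/\sqrt{c_i})_{i\in B}\big)\,dy .
\]
In the first case $L_B(G)=\|G\|_1$. In the second, $L_B(G)$ is a constant multiple of $\Sigma\widetilde G(0)$, where $\widetilde G$ is obtained from $G$ by rescaling the coordinates by positive factors. We apply Theorem \ref{thm:young} with $d=1$ and $r=\infty$, recalling that $\Sigma\widetilde G$ is continuous for regular $G$. In both cases we get
\[
L_B(G)\le K_B\|G\|_{(p_i)_{i\in B}}
\]
for regular $G$, with a constant $K_B$ for which a product of centred Gaussians gives equality. Ball's inequality, applied to the product of all these Gaussians, shows that $\prod K_B\le1$.

Let $F$ be regular. Partial norms of $F$ are regular, so we may apply these bounds one block at a time. This bounds the left side of \eqref{eq:BL} by an iterated norm of $F$ with exponent $p_i$ in the $i$-th variable. Since $p_1\le\dots\le p_m$, that norm is at most $\|F\|_\p$ by \eqref{eq:mink}.

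For continuous $F\not\equiv0$, the functions \eqref{eq:smooth} converge to $F$ at every point of $Q^\circ$ and satisfy $\|F_\varepsilon\|_\p\le\|F\|_\p$. Apply Fatou's lemma and let $Q$ increase.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nogauss}]
Let $X$ be Gaussian with inverse covariance $K$. Its density is log-supermodular exactly when $K_{ij}\le0$ for $i\ne j$. Put $\hat u_j=u_j/|u_j|$. The conditional variance of $\langle X,\hat u_j\rangle$ given $\pi_jX$ is $1/\langle K\hat u_j,\hat u_j\rangle$. Since $\Delta(X)=\sum_j[h(X)-h(\pi_jX)]-h(X)$, it follows that
\[
e^{2\Delta(X)}=\frac{\det K}{\prod_j\langle K\hat u_j,\hat u_j\rangle}.
\]

The three vectors lie in the plane $E=\nu^\perp$, where $\nu=(1,-2,1)$. Let $\lambda\le\Lambda$ be the eigenvalues of the quadratic form $K$ restricted to $E$. A non-zero positive semidefinite form that vanishes on $E$ is a positive multiple of $\nu\nu^T$, and so has a positive $(1,3)$ entry. By compactness, there is a constant $C$ such that $\|K\|_{\mathrm{op}}\le C\Lambda$ for all positive semidefinite $K$ with non-positive off-diagonal entries. Hadamard's inequality then gives $\det K\le C\lambda\Lambda^2$.

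The $u_j$ are pairwise non-parallel. So there is $\eta>0$ such that, for every unit vector $e\in E$, at least two of the numbers $\langle\hat u_j,e\rangle^2$ exceed $\eta$. Taking for $e$ an eigenvector for $\Lambda$, we find $\prod_j\langle K\hat u_j,\hat u_j\rangle\ge\eta^2\lambda\Lambda^2$. Hence $e^{2\Delta(X)}\le C/\eta^2$.

For the second claim we use a digit construction, a device familiar from sum-difference problems (see, e.g., \cite{KT}). Let
\[
D=\{0,u_1,u_2,u_1+u_2\}=\{(0,0,0),(1,1,1),(2,3,4),(3,4,5)\},
\]
and let $D_k=\{\sum_{l=0}^{k-1}10^la_l:a_l\in D\}$. The points of $D$ increase strictly in every coordinate, and their entries are decimal digits. By looking at the highest digit where two expansions differ, we see that $D_k$ is a totally ordered set of $4^k$ points of $\mathbb Z^3$.

The coordinatewise integer part commutes with $\wedge$ and $\vee$. So the set $D_k+[0,1)^3$ is closed under both operations, and a vector $X$ uniform on it has a log-supermodular density. Its entropy is $k\log4$.

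Since $u_3=u_2-u_1$, the sets $\pi_1D$, $\pi_2D$, $\pi_3D$ have $2$, $2$, $3$ points respectively, and $|\pi_jD_k|\le|\pi_jD|^k$. A planar projection of the unit cube has area at most $\sqrt3$. Bounding each $h(\pi_jX)$ by the logarithm of the area of its support, we get
\[
\Delta(X)\ge k\log\frac{16}{12}-\frac32\log3\longrightarrow\infty .\qedhere
\]
\end{proof}

\section{Final remarks and comparison with earlier work}\label{sec:final}

\subsection{On the inequality of Madiman, Melbourne and Roberto}
Choose $\theta_i$ proportional to $N(X_i\mid X_j,\ j\ne i)$, and relabel the summands so that the $\theta_i$ are non-decreasing. Replacing each $h(X_i\mid X_1^{i-1})$ in \eqref{eq:chain} by $h(X_i\mid X_j,\ j\ne i)$ gives exactly \eqref{eq:MMR}. Thus Corollary \ref{cor:epi} raises the lower bound that \eqref{eq:MMR} gives for $h(\sum X_i)$ by the sum of conditional mutual informations
\[
\sum_{i<n}\theta_i\,I(X_i;X_{i+1},\dots,X_n\mid X_1^{i-1}).
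\]
This is positive unless the summands are independent.

\subsection{On the inequality of Hao and Jog}
In the last section of \cite{MMR}, the Hao--Jog bound is obtained for log-supermodular vectors with $h(X)$ replaced by the smaller erasure entropy $\sum_ih(X_i\mid X_j,\ j\ne i)$. Corollary \ref{cor:epi} shows that the full bound holds. Theorem \ref{thm:young} with equal exponents is its sharp R\'enyi version.

\end{document}
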